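# A zero–one law for the stability of coupled weak sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $N$ nonlinear programs with continuous data, each having a compact set of weak sharp local minimizers. We ask how many of them keep a nearby solution when they are coupled by an arbitrary uniformly small perturbation. If certain local homology groups of the constraints are free, the answer is the number of programs satisfying a Brouwer degree condition, up to an error sublinear in the number of variables. For copies of one such program, either all $N$ survive or only $o(N)$ can be guaranteed to survive. Without freeness, every fraction $1-1/b$, $b=2,3,\dots$, occurs. The main tool is a new continuous selection theorem for Cartesian products.

**Keywords:** nonlinear programming, weak sharp minima, stability, equality constraints, continuous selections, complex cobordism.

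## 1. Introduction

The subject of this paper is the effect of small perturbations on the separable problem

$$\text{minimize } \sum_{i=1}^N f_i(x_i)\quad\text{subject to } g_i(x_i)\le 0,\ h_i(x_i)=0,\ i=1,\dots,N, \tag{1}$$

when $N$ is large. Its constituents are of the following kind.

DEFINITION 1 *A* block *$P=(f,g,h,W)$ consists of continuous maps $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^l$, $h:\mathbb R^n\to\mathbb R^k$, where $k,l\ge0$, and a nonempty compact subset $W$ of $S:=\{x\mid g(x)\le0,\ h(x)=0\}$. We require that $f$ have a constant value $f(W)$ on $W$ and that, for some $\beta,\varepsilon_0>0$ and $m\ge1$,*

$$f(x)\ge f(W)+\beta d_W^m(x)\quad\text{for all } x\in S \text{ with } d_W(x)\le\varepsilon_0, \tag{2}$$

*where $d_W$ is the Euclidean distance to $W$.*

The points of $W$ are weak sharp local minimizers of order $m$; see Burke and Ferris (1993) and Studniarski and Ward (1999).

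Following Hyers (1978, 1985), a minimum is called stable if all uniformly close problems have local minimizers near it. Studniarski (1989) and Studniarski and Taha (2003) obtained stability from growth conditions of type (2), assuming that the perturbed constraints can be satisfied near $W$. The latter paper points out that this assumption is hard to check, and replaces it by a verifiable one when there are no equations.

When equations are present, the classical way to secure feasibility is a nonzero Brouwer degree. This is sufficient but not necessary. The exact criterion is the non-extendability of a map into a sphere, and robust solvability is in general undecidable (Franek and Krčál, 2015). We ask how much of the stability that is not explained by a degree remains in a large problem.

For problem (1), put $W_\varepsilon:=\{x\mid d_{W_i}(x_i)\le\varepsilon \text{ for all } i\}$.

DEFINITION 2 (a) *A* $\delta$-perturbation *of (1) on $W_\varepsilon$ consists of an objective $\widetilde F$ and constraint maps $\widetilde g_i,\widetilde h_i$. They are continuous on $W_\varepsilon$, may depend on all the variables, and differ from the original data by at most $\delta$ in each component. Block $i$ is* feasible *at $x$ if $\widetilde g_i(x)\le0$ and $\widetilde h_i(x)=0$.*

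(b) *For $J\subset\{1,\dots,N\}$, a point $x\in\operatorname{int}W_\varepsilon$ is a* $J$-solution *if it locally minimizes $\widetilde F$ subject to the feasibility of the blocks in $J$, the variables of the other blocks being held fixed.*

(c) *The* survival number *$s(P_1,\dots,P_N)$ is the largest integer $s$ with the following property: for every $\varepsilon>0$ there is $\delta>0$ such that each $\delta$-perturbation on $W_\varepsilon$ has a $J$-solution for some $J$ with $|J|\ge s$. For $N$ copies of one block $P$, we write $s_N(P)$.*

Thus $s=N$ means stability in the sense of Hyers. In general, $N-s$ is the number of blocks that may have to be given up.

Our aim is to determine $s$ asymptotically. Let $N_0$ blocks satisfy the degree condition, and let the others have $t$ variables in total. Under a freeness assumption on the local homology of the latter blocks, we prove (Theorem 3) that

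$$N_0\le s(P_1,\dots,P_N)\le N_0+\mu(t),$$

where $\mu$ is a universal function and $\mu(t)=o(t)$. So the degree condition becomes necessary in the limit. A block of this class which violates it may be stable on its own, but arbitrarily weak coupling makes almost all of its copies infeasible at every nearby point. Theorem 4 shows that freeness cannot be omitted. For an arbitrary block, Theorem 2 expresses $\lim s_N/N$ through multivalued perturbations.

The lower bound $N_0$ rests on the classical multiplicativity of the degree; compare Holsztyński (1976) and Mertens (1992). The closest earlier results towards the upper bound are the nilpotence theorems of Nishida (1973) and Devinatz, Hopkins and Smith (1988). For an isolated zero of $h$ with $n>k$, Nishida's theorem implies that one block can be made to fail in each sufficiently large group. This gives only $\lim s_N/N<1$. Making almost all blocks fail leads to a selection problem far outside the range in which stable obstructions are complete (for that range, see Klein and Williams, 2007). We solve it in Theorem 1 by combining a quantitative form of nilpotence, due to Hopkins and Smith, with the Taylor tower of Goodwillie (2003).

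## 2. The case of abstract constraints

In this section, $M\subset\mathbb R^n$ is a compact polyhedron, $B$ is a nonempty open convex subset of a Euclidean space, and $Y$ is an open subset of $M\times B$. A selection of $Y$ is a continuous map $v:M\to B$ whose graph lies in $Y$. Later, $Y$ will consist of the pairs (point, perturbation of the right-hand side) for which the constraints are violated. We first weaken the notion of a selection.

Let $MU(r)$ be the Thom space of the universal complex vector bundle of rank $r$, and let $\iota:\mathbb S^{2r}\to MU(r)$ be the inclusion of a fibre. These spaces form the complex cobordism spectrum $MU$. A subscript $+$ denotes an added base point.

DEFINITION 3 *A* cobordism selection *of $Y$ is a continuous family of pointed maps $\xi_x:\mathbb S^{2r}\to MU(r)\wedge B_+$, $x\in M$, for some $r$, such that*

(a) *there is a compact set $C\subset Y$ which contains $(x,u)$ whenever $\xi_x$ takes a value $w\wedge u$ other than the base point;*

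(b) *each $\xi_x$ becomes homotopic to $\iota$ when $B$ is collapsed to a point.*

The Pontryagin–Thom construction, in the form used by Quillen (1971), produces such families from multivalued selections.

LEMMA 1 *Let $Q$ be a stably almost complex manifold of real dimension $n$. Let $\varphi$ be a proper smooth map of degree one from $Q$ onto an open neighbourhood $O$ of $M$. Suppose that $u:Q\to B$ is continuous and $(\varphi(p),u(p))\in Y$ whenever $\varphi(p)\in M$. Then $Y$ has a cobordism selection.*

*Proof.* For small $\eta>0$, the set

$$C:=\{(x,u(p))\mid x\in M,\ p\in Q,\ \|x-\varphi(p)\|\le\eta\}$$

is compact and contained in $Y$. For large $r$, lift $\varphi$ to a closed embedding of $Q$ in $O\times\mathbb R^{2r}$ with complex normal bundle. Take a tubular neighbourhood whose retraction $\pi$ moves points by at most $\eta$, and let $c:O\times\mathbb S^{2r}\to MU(r)$ be the associated collapse map. Put $\xi_x(z):=c(x,z)\wedge u(\pi(x,z))$ inside the tube, and send all other points to the base point. Then (a) holds, and (b) follows from $\deg\varphi=1$. ■

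We need two known results. Functors of spaces and spectra, and natural maps between them, are understood in the homotopy coherent sense. A spectrum is *connective* if it has no homotopy in negative degrees.

LEMMA 2 (Hopkins and Smith) *There is a function $\nu$ with positive integer values and $\nu(t)=o(t)$ which has the following property. Let $Z_0\to Z_1\to\dots\to Z_{\nu(t)}$ be maps of connective spectra such that each composite $Z_{i-1}\to Z_i\to MU\wedge Z_i$ is null. Then $\pi_tZ_0\to\pi_tZ_{\nu(t)}$ is zero.*

*Proof.* For each prime $p$ there is $\nu_p(t)=o(t)$ such that, in every connective $p$-local spectrum, all elements of $\pi_t$ of $BP$-Adams filtration at least $\nu_p(t)$ vanish. This is the vanishing curve form of the nilpotence theorem; see Mathew (2018) and Burklund, Hahn and Senger (2023, Appendix B).

The fibre of the $p$-local unit map of $BP$ has no homotopy below degree $2p-3$, so we may take $1\le\nu_p(t)\le t/(2p-3)+1$. Hence $\nu:=\max_p\nu_p$ is finite and is $o(t)$. An element in the image of our composite has $MU$-Adams filtration at least $\nu(t)$. It therefore has $BP$-Adams filtration at least $\nu(t)$ at every prime, and is zero. ■

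LEMMA 3 (Goodwillie) *There are functors $G_j$, $j\ge0$, from unbased spaces to unbased spaces, natural maps $Z\to G_jZ$, and functors $R_j$, $j\ge1$, from unbased spaces to connective spectra, such that*

(a) *$G_0Z$ is a point, and $R_j$ sends a point to the zero spectrum;*

(b) *$G_jZ$ is naturally the homotopy fibre of a natural map $G_{j-1}Z\to\Omega^\infty R_jZ$;*

(c) *if $Z$ is $c$-connected, $c\ge1$, then $Z\to G_jZ$ is $((j+1)c+1)$-connected.*

This is the Taylor tower of the identity functor. Part (c) follows from the higher Blakers–Massey theorem (Goodwillie, 1992; 2003, Section 1). For (b), see Goodwillie (2003, Section 2), and Lurie (2017, Theorem 6.1.2.4) for the unbased form. We have replaced the spectra occurring there by their connective covers, which does not change $\Omega^\infty$.

Define $\mu(0):=0$ and

$$\mu(t):=\sqrt{t\,\nu(t)}+2\nu(t)\quad\text{for } t\ge1. \tag{3}$$

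Then $\mu(t)=o(t)$.

THEOREM 1 *For $i=1,\dots,N$, let $M_i\subset\mathbb R^{n_i}$, $B_i$ and $Y_i\subset M_i\times B_i$ be as above, with $n_i\ge1$. Suppose that every $Y_i$ has a cobordism selection, and put $t:=n_1+\dots+n_N$. Then there is a polynomial map $v:\prod M_i\to\prod B_i$ such that, for every $x\in\prod M_i$,*

$$(x_i,v_i(x))\in Y_i\quad\text{for all but at most }\mu(t)\text{ indices } i. \tag{4}$$

*Proof.* We use diagrams $F$ indexed by the closed cells of a finite polyhedral complex, ordered by inclusion, and write $\Gamma(F)$ for the homotopy limit. If $F$ is a diagram of subspaces of a fixed space, then $\Gamma(F)$ is the space of continuous maps on the complex which take each cell $\sigma$ into $F(\sigma)$.

If $F$ is a diagram of spectra, the filtration by skeleta exhibits $\Gamma(F)$ as a finite iterated extension of the spectra $\Sigma^{-\dim\sigma}F(\sigma)$. Hence $\Gamma(MU\wedge F)\simeq MU\wedge\Gamma(F)$. Moreover, if the complex has dimension at most $t$ and all $F(\sigma)$ are connective, then $\Sigma^t\Gamma(F)$ is connective.

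*Step 1: the diagrams.* Triangulate $M_i$. For a simplex $\sigma$, let $\operatorname{St}\sigma$ be the union of the closed simplices containing it, and put

$$T_i(\sigma):=\{u\in B_i\mid \operatorname{St}\sigma\times\{u\}\subset Y_i\}.$$

These sets are open and increase with $\sigma$. Let $C_i$ be the compact set of Definition 3. If the triangulation is fine enough, then $x\in\sigma$ and $(x,u)\in C_i$ imply $u\in T_i(\sigma)$. Thus $T_i(\sigma)\ne\emptyset$, and the cobordism selection defines a class in $\pi_0\Gamma(MU\wedge T_{i+})$.

Collapsing $T_i$ to a point sends this class to an element of $MU^0(M_i)$ which restricts to $1$ at each point. Such an element differs from $1$ by a nilpotent, so it is invertible. After multiplying by its inverse, we may assume that it equals $1$.

For a cell $\sigma=\sigma_1\times\dots\times\sigma_N$ and an integer $a\ge0$, put

$$E_a(\sigma):=\Big\{u\in\prod B_i\ \Big|\ u_i\notin T_i(\sigma_i)\text{ for at most } a \text{ indices } i\Big\}.$$

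We have $E_0=\prod T_i$. The external product of the above classes is therefore a class

$$\xi\in\pi_0\Gamma(MU\wedge E_{0+})\quad\text{whose image in } MU^0\Big(\prod M_i\Big)\text{ is } 1. \tag{5}$$

We shall show that $\Gamma(E_a)\neq\emptyset$ for some $a\le\mu(t)$.

*Step 2: $E_a(\sigma)$ is $(a-1)$-connected.* This space is the union of the open sets $\prod_{i\in I}B_i\times\prod_{i\notin I}T_i(\sigma_i)$ with $|I|\le a$. They form a family closed under intersections, so the union is weakly equivalent to their homotopy colimit. We may therefore replace each pair $(B_i,T_i(\sigma_i))$ by a weakly equivalent CW pair.

Since $B_i$ is connected and $T_i(\sigma_i)\neq\emptyset$, we can choose this pair without relative $0$-cells. The whole product, which is contractible, then arises from $E_a(\sigma)$ by attaching cells of dimension at least $a+1$. This proves the claim.

*Step 3: the effect of one more exceptional index.* Let $R$ be a functor from spaces to spectra which sends a point to zero. We claim that the composite

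$$\Gamma(RE_a)\to\Gamma(RE_{a+1})\to MU\wedge\Gamma(RE_{a+1})\quad\text{is null.} \tag{6}$$

Given $u'\in E_0(\sigma)$ and $u\in E_a(\sigma)$, move the components $u_i$ to $u_i'$ along segments, one at a time. At each moment, only the moving component can be a new exceptional one, so the path stays in $E_{a+1}(\sigma)$. The formula for the path does not involve $\sigma$. Hence the two maps of diagrams $E_0\times E_a\to E_{a+1}$ given by the two projections are homotopic.

For spaces $Z'$ and $Z$, there is an assembly map $Z'_+\wedge R(Z)\to R(Z'\times Z)$. It is natural in both spaces and is the identity when $Z'$ is a point. Consider the composite

$$E_{0+}\wedge RE_a\to R(E_0\times E_a)\to RE_{a+1}. \tag{7}$$

If we use the projection onto $E_a$, naturality in $Z'$ shows that (7) is the collapse of $E_0$ followed by $RE_a\to RE_{a+1}$. If we use the projection onto $E_0$, naturality in $Z$ shows that (7) factors through $E_{0+}\wedge R(\text{point})=0$. Thus (7) is null as a map of diagrams.

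Multiplication by $\xi$ is a map $\Gamma(RE_a)\to\Gamma(MU\wedge E_{0+}\wedge RE_a)$. By (5), its composite with the collapse of $E_0$ is the unit map $\Gamma(RE_a)\to MU\wedge\Gamma(RE_a)$. So the composite in (6) factors through the map induced by (7), and (6) follows.

*Step 4: lifting through the tower.* Put $L:=\nu(t)$. We show by induction that

$$\Gamma(G_jE_{jL})\ne\emptyset\quad\text{for all } j\ge0. \tag{8}$$

This is clear for $j=0$. Take a point of $\Gamma(G_{j-1}E_{(j-1)L})$. By Lemma 3(b), the obstruction to lifting it to $\Gamma(G_jE_{(j-1)L})$ is an element of $\pi_0\Gamma(R_jE_{(j-1)L})$.

By (6), Lemma 2 applies to the connective spectra $\Sigma^t\Gamma(R_jE_a)$, $(j-1)L\le a\le jL$. Hence the obstruction maps to zero in $\pi_0\Gamma(R_jE_{jL})$. By naturality, the image of our point in $\Gamma(G_{j-1}E_{jL})$ lifts to $\Gamma(G_jE_{jL})$. This proves (8).

*Step 5: conclusion.* Take $j:=\lceil\sqrt{t/L}\,\rceil+1$ and $a:=jL$. Then $2\le a\le\mu(t)$, and

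$$(j+1)(a-1)+1\ge(j-1)^2L\ge t.$$

By Step 2 and Lemma 3(c), all the maps $E_a(\sigma)\to G_jE_a(\sigma)$ are $t$-connected. The cells have dimension at most $t$, so the point given by (8) lifts, up to homotopy and cell by cell, to a point of $\Gamma(E_a)$. This is a continuous map $v$ satisfying (4).

The graph of $v$ is compact and the sets $Y_i$ are open. Therefore (4) also holds for a sufficiently close polynomial approximation of $v$. ■

REMARK 1 *None of the sets $Y_i$ need have a selection; see Example 1. In that case it is essential that $v_i$ may depend on the other variables. If each $v_i$ depended on $x_i$ alone, all $N$ conditions in (4) would fail at some point.*

## 3. Blocks given by inequalities and equations

We return to problem (1). Weak sharpness reduces the computation of $s$ to a question of feasibility. The comparison of interior and boundary values used below follows Studniarski and Taha (2003).

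LEMMA 4 *We have $s(P_1,\dots,P_N)\le a$ if and only if there is $\varepsilon>0$ such that, for every $\delta>0$, some $\delta$-perturbation on $W_\varepsilon$ has at most $a$ feasible blocks at each point of $W_\varepsilon$.*

*Proof.* The condition is sufficient, since the blocks in $J$ are feasible at a $J$-solution.

Suppose that it fails. Then for each $r>0$ there is $\delta(r)>0$ such that every $\delta(r)$-perturbation on $W_r$ has more than $a$ feasible blocks at some point. Fix $\varepsilon>0$ smaller than the numbers $\varepsilon_0$ of all the blocks, and put $c:=\min_i\beta_i\varepsilon^{m_i}$. By (2) and compactness, there is $\delta_1>0$ such that

$$f_i(x_i)\ge f_i(W_i)+\beta_id_{W_i}^{m_i}(x_i)-c/(4N)$$

whenever $d_{W_i}(x_i)\le\varepsilon$ and $x_i$ violates each constraint of block $i$ by at most $\delta_1$. Choose $r\in(0,\varepsilon)$ such that $f_i\le f_i(W_i)+c/(4N)$ wherever $d_{W_i}\le r$. Let $0<\delta<\min\{\delta_1,\delta(r),c/4\}$.

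Given a $\delta$-perturbation on $W_\varepsilon$, take $z\in W_r$ at which the set $J$ of feasible blocks has more than $a$ elements. Minimize $\widetilde F$ over the compact set of those $x\in W_\varepsilon$ at which the blocks in $J$ are feasible and $x_i=z_i$ for $i\notin J$. If such an $x$ has $d_{W_i}(x_i)=\varepsilon$ for some $i$, then

$$\widetilde F(x)-\widetilde F(z)\ge c-c/4-c/4-2\delta>0.$$

So the minimum is attained in $\operatorname{int}W_\varepsilon$, at a $J$-solution. Hence $s>a$. ■

Disjoint groups of blocks can be perturbed separately, so Lemma 4 gives $s_{N+N'}\le s_N+s_{N'}$. Consequently, the *survival rate*

$$\rho(P):=\lim_{N\to\infty}s_N(P)/N=\inf_N s_N(P)/N$$

exists for every block.

A *multivalued $\delta$-perturbation* on $W_\varepsilon$ consists of the following data:

- a stably almost complex manifold $Q$ whose real dimension is the number of variables in (1);
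- a proper smooth map $\varphi$ of degree one from $Q$ onto an open neighbourhood of $W_\varepsilon$;
- continuous maps $u_i,v_i$ on $Q$, all of whose components lie in $(-\delta,\delta)$.

Block $i$ is feasible at $p\in Q$ if $g_i(x_i)+u_i(p)\le0$ and $h_i(x_i)+v_i(p)=0$, where $x=\varphi(p)$.

For $N$ copies of $P$, let $\lambda_N(P)$ be the least integer $a$ such that, for some $\varepsilon>0$ and every $\delta>0$, there is a multivalued $\delta$-perturbation with at most $a$ feasible blocks at each point of $\varphi^{-1}(W_\varepsilon)$. Multivalued perturbations can destroy a stable minimum. Asymptotically, however, they are no stronger than ordinary ones.

THEOREM 2 *For every block $P$, we have $\rho(P)=\inf_L\lambda_L(P)/L$.*

*Proof.* Taking $\varphi$ to be the identity, we obtain $\lambda_L\le s_L$ from Lemma 4. Hence $\inf_L\lambda_L/L\le\rho$.

For the converse, fix $L$ and take $\varepsilon$ as in the definition of $\lambda_L$. Choose a compact polyhedron $M\subset\mathbb R^{nL}$ with $W_{\varepsilon/2}\subset M\subset W_\varepsilon$. Given $\delta>0$, put $B:=(-\delta,\delta)^{(l+k)L}$. Let $Y\subset M\times B$ consist of the pairs for which at most $\lambda_L$ blocks are feasible. This set is open, and it has a cobordism selection by Lemma 1.

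Apply Theorem 1 to $K$ copies of $Y$. We get a $\delta$-perturbation of $K$ groups of $L$ blocks such that, at each point, at most $\mu(nKL)$ groups contain more than $\lambda_L$ feasible blocks. This bound does not depend on $\delta$, so Lemma 4 yields

$$s_{KL}\le K\lambda_L+L\,\mu(nKL).$$

Dividing by $KL$ and letting $K\to\infty$, we obtain $\rho\le\lambda_L/L$. ■

We now pass to conditions on a single block. For an open neighbourhood $O$ of $W$, put

$$U:=\{x\in O\mid g(x)<0\},\qquad V:=\{x\in U\mid h(x)\ne0\},$$

where the inequality is strict in every component. The *degree* of a class in $H_k(U,V;\mathbb Z)$ is its image under $h_*$ in $H_k(\mathbb R^k,\mathbb R^k\setminus\{0\};\mathbb Z)=\mathbb Z$. The degree of a class with coefficients in $\mathbb Z/q$ is defined in the same way.

DEFINITION 4 (a) *A block satisfies the* degree condition *if, for every $O$, some class in $H_k(U,V;\mathbb Z)$ has nonzero degree.*

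(b) *A block is* homologically free *if $W$ has arbitrarily small open neighbourhoods $O$ for which all the groups $H_j(U,V;\mathbb Z)$ are free abelian.*

For $k=0$, the degree condition says that there are points with $g<0$ arbitrarily near $W$. It is then implied by condition (b$'$) of Studniarski and Taha (2003). For $C^1$ constraints, it follows from the Mangasarian–Fromovitz condition at any one point of $W$. Indeed, that condition gives nearby regular zeros of $h$ with $g<0$, and a small transversal disc through such a zero has degree $\pm1$.

By Alexander duality,

$$H_j(U,V;\mathbb Z)\cong\check H_c^{\,n-j}(S\cap U;\mathbb Z). \tag{9}$$

Thus homological freeness depends only on the topology, near $W$, of the set of feasible points at which the inequalities are strict.

The next lemma provides our lower bounds for large $N$.

LEMMA 5 *Let $q\ge2$ be an integer and $\varepsilon>0$. For each block, take an open neighbourhood $O_i\subset\{d_{W_i}\le\varepsilon\}$ of $W_i$ and a class $\zeta_i\in H_{k_i}(U_i,V_i;\mathbb Z/q)$. Then there are integers $d_i\equiv\deg\zeta_i \pmod q$ and numbers $\delta_i>0$, depending only on the data chosen for block $i$, with the following property. If $\delta<\min_i\delta_i$, and some $\delta$-perturbation has at most $a\le N$ feasible blocks at each point of $W_\varepsilon$, then*

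$$q^{N-a}\ \text{ divides }\ d_1\cdots d_N. \tag{10}$$

*Proof.* Put $\Delta_i:=\{(x_i,y_i)\in U_i\times\mathbb R^{k_i}\mid y_i\ne h_i(x_i)\}$. The pair $(U_i\times\mathbb R^{k_i},\Delta_i)$ is homeomorphic to $U_i\times(\mathbb R^{k_i},\mathbb R^{k_i}\setminus\{0\})$, so its integral homology vanishes in dimension $k_i-1$. Hence each of its $k_i$-dimensional classes modulo $q$ is the reduction of an integral class.

Apply this to the image of $\zeta_i$ under $x_i\mapsto(x_i,0)$. We obtain an integral singular chain

$$\gamma_i=z_i+qw_i$$

such that $\partial\gamma_i$ lies in $\Delta_i$, while $z_i$ lies in $U_i\times\{0\}$ and represents $\zeta_i$. Let $d_i$ be the degree of the map $h_i(x_i)-y_i$ on $\gamma_i$. Then $d_i\equiv\deg\zeta_i\pmod q$. Choose $\delta_i>0$ so that $g_i<-\delta_i$ on the support of $\gamma_i$ and $\|h_i(x_i)-y_i\|_\infty>\delta_i$ on the support of $\partial\gamma_i$.

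For a perturbation as in the statement, put $\Phi(x,y):=(\widetilde h_i(x)-y_i)_{i=1}^N$ and $\gamma:=\gamma_1\times\dots\times\gamma_N$. On the support of $\partial\gamma$, the linear homotopy from $\Phi$ to the unperturbed map has no zero. So $\Phi$ has degree $\pm d_1\cdots d_N$ on $\gamma$. This degree is the value on $\Phi_\#\gamma$ of an integral cocycle which vanishes on all simplices missing the origin.

Expand $\gamma$ into $2^N$ terms, one for each set $I$ of indices at which the factor $z_i$ is chosen. The contribution of this term is divisible by $q^{N-|I|}$. At a zero of $\Phi$ on its support, all the blocks in $I$ are feasible. Hence the terms with $|I|>a$ contribute nothing, and (10) follows. ■

THEOREM 3 *Suppose that exactly $N_0$ of the blocks $P_1,\dots,P_N$ satisfy the degree condition. Suppose that the remaining blocks are homologically free and have $t$ variables in total. Then*

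$$N_0\le s(P_1,\dots,P_N)\le N_0+\mu(t).$$

*In particular, if $P$ is a homologically free block with $n$ variables, then either*

(a) *$P$ satisfies the degree condition, and $s_N(P)=N$ for all $N$; or*

(b) *$P$ violates the degree condition, and $s_N(P)\le\mu(nN)=o(N)$.*

*Proof.* To prove the lower bound, fix $\varepsilon>0$. In each of the $N_0$ blocks, choose an integral class of nonzero degree with $O_i=\{d_{W_i}<\varepsilon\}$. Take a prime $q$ dividing none of these degrees. Fix the variables of the other blocks at points of the sets $W_i$, and apply Lemma 5 to the $N_0$ blocks. Relation (10) is impossible for $a<N_0$. So, for every small perturbation, these blocks are simultaneously feasible at some point of $W_\varepsilon$. Lemma 4 gives $s\ge N_0$.

For the upper bound, consider one of the remaining blocks, omitting its index. If all degrees vanish for one neighbourhood $O$, they vanish for all smaller ones. We can therefore fix $O$ such that $H_*(U,V;\mathbb Z)$ is free and $h_*$ is zero on it. Let $M\subset O$ be a compact polyhedral neighbourhood of $W$. Given $\delta>0$, let $B$ be the open Euclidean ball of radius $\delta$ about $0\in\mathbb R^k$, and put

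$$X_0:=\{x\in M\mid g(x)\le-\delta\},\qquad Y:=\{(x,v)\in M\times B\mid x\notin X_0 \text{ or } h(x)+v\ne0\}.$$

We claim that the open set $Y$ has a cobordism selection. If $k=0$, then $U=\emptyset$, so $Y=M\times B$ and the claim is trivial. Let $k\ge1$.

Let $e\in MU^k(U,V)$ be the pullback under $h$ of the standard generator of $MU^k(\mathbb R^k,\mathbb R^k\setminus\{0\})$. We first show that $e=0$. The Atiyah–Hirzebruch spectral sequence for $MU_*(U,V)$ has a torsion-free second page, and its differentials vanish rationally. So it collapses, and $MU_*(U,V)$ is a free $MU_*$-module. Consequently, $e$ is determined by the homomorphism

$$h_*:MU_*(U,V)\to MU_*(\mathbb R^k,\mathbb R^k\setminus\{0\}).$$

This homomorphism is rationally zero, because $h_*$ is zero in ordinary homology. Its target is torsion-free, so it is zero. Thus $e=0$.

Choose a compact polyhedral neighbourhood $X$ of $X_0$ in $M$ with $X\subset U$. Choose also a compact subpolyhedron $A\subset X\cap V$ containing $\{x\in X\mid\|h(x)\|\ge\delta/4\}$. Let $D$ be the closed ball of radius $\delta/2$ about the origin, and define

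$$\theta:A\to\partial D,\qquad\theta(x):=\frac{\delta\,h(x)}{2\|h(x)\|}.$$

We have $MU\wedge(\partial D)_+\simeq MU\vee\Sigma^{k-1}MU$. Under this splitting, the family $\iota\wedge\theta(x)$, $x\in A$, has two components. The first is $1\in MU^0(A)$. The second is a class in $MU^{k-1}(A)$ whose coboundary in $MU^k(X,A)$ is, up to sign, the restriction of $e$. Hence both components extend to $X$, the first one as $1$.

By the homotopy extension property, for large $r$ the family itself extends to a family $\xi_x:\mathbb S^{2r}\to MU(r)\wedge(\partial D)_+$, $x\in X$. Regarded as a family of maps into $MU(r)\wedge D_+$, it is homotopic to the constant family $\iota\wedge0$, since $D$ is contractible and the first component is $1$. So it extends further to $M$, with values in $MU(r)\wedge D_+$, and satisfies Definition 3(b).

Definition 3(a) holds with the compact set

$$C:=\operatorname{graph}\theta\ \cup\ \big(\operatorname{cl}(X\setminus A)\times\partial D\big)\ \cup\ \big(\operatorname{cl}(M\setminus X)\times D\big).$$

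Indeed, $h+\theta\neq0$ on $A$; we have $\|h\|\le\delta/4$ on $\operatorname{cl}(X\setminus A)$; and $\operatorname{cl}(M\setminus X)$ does not meet $X_0$. Thus $C\subset Y$, and the claim is proved.

Apply Theorem 1 to the sets $Y_i$ of the remaining blocks. For these blocks, put

$$\widetilde g_i(x):=g_i(x_i)+(\delta,\dots,\delta),\qquad\widetilde h_i(x):=h_i(x_i)+v_i(x), \tag{11}$$

and leave all other data unchanged. Such a block is infeasible whenever $(x_i,v_i(x))\in Y_i$. The sets $M_i$ do not depend on $\delta$. Hence there is one $\varepsilon>0$ such that, for every $\delta$, at most $N_0+\mu(t)$ blocks are feasible at each point of $W_\varepsilon$. Lemma 4 completes the proof. ■

COROLLARY 1 *Let $W=\{x_0\}$ and $g(x_0)<0$. Suppose that, near $x_0$, the set $S$ is a topological manifold of dimension $\kappa\ge0$. Then the alternative of Theorem 3 holds. If $\kappa\ne n-k$, then $s_N(P)=o(N)$.*

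*Proof.* There are arbitrarily small neighbourhoods $O$ such that $U=O$ and $S\cap O$ is homeomorphic to $\mathbb R^\kappa$. By (9), the group $H_j(U,V;\mathbb Z)$ is $\mathbb Z$ for $j=n-\kappa$ and is zero otherwise. Now apply Theorem 3. ■

REMARK 2 (a) *The perturbations (11) are polynomial and do not change the objective. A bound on Lipschitz ranks does not prevent the collapse either. Indeed, $\widetilde h_i$ can be replaced by*

$$\max\{0,\,1-\delta/\|h_i\|\}\,h_i+\tau(h_i+v_i),\qquad\tau>0,$$

*where the first term is $0$ if $h_i=0$. This map has the same zeros, because $\|v_i\|<\delta$. For small $\tau$, it is within $2\delta$ of $h_i$ on $W_\varepsilon$. If $h_i$ is Lipschitzian, the rank increases by an arbitrarily small amount.*

(b) *Couplings of bounded range already destroy any prescribed fraction, less than one, of the blocks. In case* (b) *of Theorem 3, given $\eta>0$, choose $L$ with $s_L\le\eta L$. Coupling the blocks only within consecutive groups of $L$ leaves at most $\eta N+L$ of them feasible.*

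EXAMPLE 1 *On $\mathbb C^2=\mathbb R^4$, minimize $|z|^2+|w|^2$ subject to the three real quadratic equations*

$$h(z,w):=(2z\bar w,\ |z|^2-|w|^2)=0,$$

*and let $W=\{0\}$. On the unit sphere, $h$ is the Hopf map. The $N$-fold join of the Hopf map is essential for $N\le3$, since the cube of its stable class is nonzero. Hence $s_N=N$ for $N\le3$, and in particular the minimum is stable. Nevertheless, Corollary 1 gives $s_N=o(N)$.*

*Here the multivalued perturbation is explicit. Let $Q:=\{(x,\ell)\in\mathbb C^2\times\mathbb{CP}^1\mid x\in\ell\}$ be the blow-up of the origin. Put $v(x,\ell):=(\delta/2)h(y)$, where $y$ is any unit vector of $\ell$. Then*

$$h(x)+v(x,\ell)=(\|x\|^2+\delta/2)\,h(y)\ne0.$$

*Thus $\lambda_1=0$, although $s_1=1$, and Theorem 2 gives $\rho=0$ again.*

## 4. Intermediate survival rates

Finally, we show that torsion in the local homology can protect a proper fraction of the blocks.

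THEOREM 4 (a) *Let $p$ be a prime, and let $0\le c<b$ be integers. Suppose that, for every open neighbourhood $O$ of $W$, some class in $H_k(U,V;\mathbb Z/p^b)$ has degree not divisible by $p^{c+1}$. Then $s_N(P)\ge(1-c/b)N$ for all $N$.*

(b) *For every integer $b\ge2$, there is a block with four variables, two equations and no inequalities such that*

$$s_N(P)=N-\lfloor N/b\rfloor\quad\text{for all } N.$$

*Its data are semialgebraic and locally Lipschitzian, and $W$ is a circle of weak sharp minimizers of order one.*

*Proof.* (a) By Lemmas 4 and 5, the number $p^{b(N-s_N)}$ divides a product of $N$ integers, none of which is divisible by $p^{c+1}$. Hence $b(N-s_N)\le cN$.

(b) Put $q:=2^b$. For $(z,w)\in\mathbb C^2$, define

$$f(z,w):=|w|+\big||z|-1\big|,\qquad h(z,w):=\big(|w^q\bar z|+\operatorname{Re}(w^q\bar z)\big)\,w^2,$$

and let $W:=\{|z|=1,\ w=0\}$. Then $f$ and $h$ vanish on $W$, and $f\ge d_W$.

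Take $O:=\{|w|<r,\ ||z|-1|<r\}$ with $0<r<1$. The set $U=O$ deformation retracts onto $W$. The set $V$ is defined by $w^q\bar z\notin(-\infty,0]$, and it deformation retracts onto the loop $\alpha\mapsto(e^{iq\alpha},(r/2)e^{i\alpha})$. This loop represents $q$ times a generator of $H_1(U;\mathbb Z)$, and $h$ has winding number $2$ on it.

By the exact sequence of the pair, $H_2(U,V;\mathbb Z/q)$ contains a class of degree $2$. Part (a), with $p=2$ and $c=1$, gives $s_N\ge N-\lfloor N/b\rfloor$.

By subadditivity, it remains to prove that $s_b\le b-1$. The only nonzero integral homology group of $(U,V)$ is $H_1=\mathbb Z/q$. The class pulled back by $h$ from the generator of $H^2(\mathbb R^2,\mathbb R^2\setminus\{0\};\mathbb Z)$ is twice a generator of $H^2(U,V;\mathbb Z)=\mathbb Z/q$.

Let $\mathbf h:=h\times\dots\times h:U^b\to\mathbb R^{2b}$ and $V':=\{\mathbf h\ne0\}$. By the Künneth formula, $(U^b,V')$ has no cohomology above dimension $2b$, for any coefficient group. Hence the only obstruction to extending $\mathbf h:V'\to\mathbb R^{2b}\setminus\{0\}$ over $U^b$, up to homotopy, lies in $H^{2b}(U^b,V';\mathbb Z)=\mathbb Z/q$. It is the product of the $b$ classes above, so it is $2^b$ times a generator, and is zero.

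Take $\varepsilon>0$ with $W_\varepsilon\subset U^b$, and any $\delta>0$. By Borsuk's homotopy extension theorem, there is a continuous map $\Psi:W_\varepsilon\to\mathbb R^{2b}\setminus\{0\}$ which equals $\mathbf h$ wherever $\|\mathbf h\|\ge\delta$. The map

$$\max\{\delta,\|\mathbf h\|\}\,\Psi/\|\Psi\|$$

has no zero and differs from $\mathbf h$ by at most $2\delta$. Lemma 4 gives $s_b\le b-1$. ■

REMARK 3 *Our proof gives no explicit rate for $\mu(t)/t\to0$, but every estimate of the function $\nu$ yields one through (3). We do not know whether $s_N$ is unbounded in Example 1. For blocks which are not homologically free, Theorem 2 characterizes $\rho(P)$ as an infimum, but we have no closed formula for it in general.*
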